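\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,algorithm,algpseudocode,hyperref}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\cn}[1]{|#1|_{\circ}}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Low-Rank Toeplitz Matrix Estimation\\ via Self-Calibrating Ultra-Sparse Rulers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse rulers allow a Toeplitz covariance matrix of rank $k$ to be estimated from about $\sqrt k$ sensors, provided that the sensors are calibrated. When each sensor multiplies its reading by an unknown complex gain, the finite-sample guarantees we know of require more than $k$ sensors, together with non-degeneracy assumptions on the matrix.

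We show that $\tilde O(\sqrt k)$ uncalibrated sensors, placed in two rounds, recover \emph{every} rank-$k$ Toeplitz covariance matrix from $\tilde O(k)$ samples, up to the unavoidable scaling and frequency shift. The algorithm runs in polynomial time, tolerates model error, and needs no frequency grid or gap. We also determine what a single round can do. It needs $\sqrt k+\kappa$ sensors, up to subpolynomial factors, where $\kappa\le k$ is the kurtosis of the matrix entries. A fixed random ruler therefore calibrates itself at the square-root rate on typical inputs, while in the worst case the second round saves a quadratic factor.
\end{abstract}

\section{Introduction}

We consider estimating a Toeplitz covariance matrix with sensors whose gains are unknown. Sensors can be placed at positions in $[D]=\{0,\dots,D-1\}$. They observe independent copies of a random vector $z\in\C^D$ with $S=\E zz^*$, $S_{xx}=1$ and $\E|z_x|^4=O(1)$. The sensor at $x$ reports $g_xz_x$, where $g_x\ne0$ is an arbitrary unknown complex number. This is a standard model for antenna arrays and radio interferometers \cite{PK,ELT,Liu}.

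The matrix $S$ is close to a positive semidefinite (PSD) Toeplitz matrix $T_D=(t(x-y))_{x,y\in[D]}$. We call $x-y$ the \emph{lag} of the pair $(x,y)$. Our target is the leading $d\times d$ block $T$ of $T_D$, where $d$ divides $D$. Write $\rms(X)$ for the root mean square of the entries of $X$, and put $\rho=\rms(T)$.

\begin{definition}
The input is a \emph{$(k,\eta)$-instance} if $\rms(S-T_D)\le\eta\rho$ and $\rms(T_D-Y)\le\eta\rho$ for some matrix $Y$ of rank at most $k$.
\end{definition}

If $S=T_D$ has rank at most $k$, then $\eta=0$ and $\rho^{-2}\le k$. A $d\times d$ circulant problem fits the model for any $D$ by periodic extension, and then all sensors lie in $[d]$.

The normalization $S_{xx}=1$ fixes the overall scale. One ambiguity remains, since the gains can absorb $M_\xi=\diag(e^{2\pi i\xi x})$, which shifts all frequencies by $\xi$. We therefore measure error by
\[
\dist(\tilde T,T)=\min_{\xi\in\R}\norm{\tilde T-M_\xi TM_\xi^*}_F .
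\]

\paragraph{Entry and Vector Sample Complexity.} As in \cite{ELMM,LLMM}, we count the number $m$ of positions that are ever read and the number $n$ of copies of $z$. Our priority is to make $m$ small.

\paragraph{Rounds.} A one-round algorithm chooses all positions, possibly at random, before it sees any data. A two-round algorithm may then choose a second set of positions and read fresh samples there. Both sets count towards $m$.

\subsection{Sparse Rulers with Calibrated Sensors}

An array of $m$ sensors measures up to $m^2$ lags, so one can hope for $m\approx\sqrt k$. Qiao and Pal \cite{QP} achieve this when the frequencies in the Vandermonde decomposition of $T$ are well separated. Lawrence, Li, Musco and Musco \cite{LLMM} replace the gap assumption by hashing in the circulant case. Their \emph{random ultra-sparse rulers} are unions of a few arithmetic progressions, whose differences contain the queries of a sparse Fourier transform \cite{HIKP}. For general nearly low-rank Toeplitz matrices, \cite{ELMM,MS} use $\mathrm{poly}(k,\log d)$ sensors. All of these works take $g_x=1$.

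\subsection{Prior Bounds for Unknown Gains}

The magnitudes $|g_x|$ can be read off the variances, so the difficulty lies in the phases. They cancel when the arguments of covariance entries are summed around a closed loop of sensors. Such a sum is called a \emph{closure phase} \cite{Jen}. They can also be estimated by comparing pairs with the same lag \cite{PK,Liu}. Either approach gives noisy linear equations modulo $2\pi$, whose ambiguities are governed by an integer lattice \cite{Kur}.

The closest result to ours is due to Eldar, Liao and Tang \cite{ELT}. They prove identifiability from $k+1$ consecutive sensors when $t(1)\neq0$, with finite-sample bounds that grow with $1/|t(1)|$. They identify phase wrapping as the obstacle to using all lags in an algebraic method. Calibration methods have also been developed for sparse arrays \cite{Ram,WY} and moving arrays \cite{Fang}, supported by identifiability conditions, asymptotic analysis or simulation. Guarantees for blind calibration with a known sensing matrix, such as \cite{LLB}, use more sensors than sources.

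\subsection{Our Contributions}

Fix $\epsilon\in(0,1/2]$ and let $\Lambda=\epsilon^{-1}\log_2(2d)$. The notation $\tilde O(\cdot)$ hides powers of $\Lambda$, and $C$ is an absolute constant. Our main result recovers the square-root rate with no assumption on the gains, on the frequencies, or on which entries of $T$ vanish.

\begin{theorem}[Two Rounds]\label{thm:two}
Let $D=16d$. Algorithm \ref{alg} places at most $\sqrt k\,\Lambda^C$ sensors in two rounds and runs in time $\mathrm{poly}(d,1/\epsilon,n)$. For every $(k,\Lambda^{-C})$-instance and all gains, given $n\ge\Lambda^C/\rho^2$ samples, it returns a Toeplitz matrix $\tilde T$ such that, with probability at least $2/3$,
\begin{equation}\label{eq:goal}
\dist(\tilde T,T)\le\epsilon\norm{T}_F .
\end{equation}
\end{theorem}

With one round, the answer depends on the \emph{kurtosis} $\kappa(T)=\rho^{-4}\avg_{x,y\in[d]}|t(x-y)|^4$.

\begin{theorem}[One Round]\label{thm:one}
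For some $D\le d\Lambda^C$ depending only on $d$ and $\epsilon$, there is a one-round algorithm with at most $(\sqrt k+\kappa)\Lambda^C$ sensors that has the running time, sample bound and guarantee of Theorem \ref{thm:two} on every $(k,\Lambda^{-C})$-instance with $\kappa(T)\le\kappa$.
\end{theorem}

A matrix of rank $k$ has $\kappa(T)\le t(0)^2/\rho^2\le k$, but the typical value is much smaller. Suppose that $t(s)=\sum_{j\le k}\alpha_je^{2\pi if_js}$ with $\alpha_j\ge0$, and that the $f_j$ are independent and uniform on arbitrary intervals of length $\sigma\le1$. Then $\rho\ge\norm\alpha_2$, $\E|t(s)-\E t(s)|^4=O(\norm\alpha_2^4)$, and $|\E t(s)|\le\sqrt k\norm\alpha_2\min(1,1/(\sigma|s|))$. Hence $\E\kappa(T)=O(1+k^2/(\sigma d))$. Once $\sigma\ge k^{3/2}/d$, one round with $\tilde O(\sqrt k)$ sensors suffices.

\begin{theorem}[Lower Bounds]\label{thm:low}
Consider algorithms that achieve \eqref{eq:goal} with probability $2/3$ for Gaussian $z$ and all gains, with any $D$ and any number of samples.
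\begin{enumerate}
\item[(a)] For every $\delta>0$ there is $c>0$ such that the following holds for all large $q$ dividing $d$. With $\epsilon=0.4$, one round needs more than $q^{1-\delta}$ sensors on $(q,q^{-c})$-instances with $\kappa(T)\le q$.
\item[(b)] For $k\ge4$, $d\ge Ck^2$ and a small constant $\epsilon$, any number of rounds needs $\Omega(\sqrt k)$ sensors on $(k,0)$-instances with $\kappa(T)\le2$.
\item[(c)] If $q\ge3$ divides $d$ and $\epsilon<1/(2q)$, any number of rounds needs $q$ sensors on $(q,0)$-instances.
\end{enumerate}
\end{theorem}

For example, let $\epsilon$ be a small constant, and let $d\ge Ck^2$ be a power of two that is polynomial in $k$. For every $2\le\kappa\le k$, the entry sample complexity is then
\[
(\sqrt k+\kappa)^{1\pm o(1)}\ \text{ with one round},\qquad \tilde\Theta(\sqrt k)\ \text{ with two or more}.
\]
Part (c) shows that the logarithmic dependence of $m$ on $1/\epsilon$ in \cite{LLMM} is impossible without calibration.

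The exponent $C$ in our proofs is large, and we have not optimized it. Part (a) uses a polynomially small model error. For $\eta=0$ and constant $\epsilon$ we prove only that one round needs $\Omega(k^{2/3})$ sensors (Section \ref{sec:low}), which still separates one round from two.

\paragraph{Closed Loops for Ruler Design.}
A loop is informative only if $t$ is large at all of its lags. Such lags may have density about $1/k$, so a ruler fixed in advance may contain no useful loop. However, the first round reveals $|t|$ on the ruler, and two counting arguments show that few loops need to be added. First, almost every large lag is a signed sum of polylogarithmically many random large lags, which we call \emph{generators}. One short loop thus ties its phase to theirs. Second, once the phases of $\tilde O(m)$ random entries are known, almost every other entry lies on a short cycle of known ones. It remains to find the phases of the generators. This is the phase wrapping problem, and Lemma \ref{lem:loop} solves it in polynomial time from polylogarithmically many loops.

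For one round, we use the fact that an arithmetic progression is nearly invariant under translation by its common difference. A few progressions of length $\tilde O(\sqrt k+\kappa)$ turn out to contain all the loops that the data will later call for.

\section{Self-Calibrating Ultra-Sparse Rulers}

Let $e(\theta)=e^{2\pi i\theta}$ and $\TT=\R/\Z$, and let $\cn\theta$ be the distance from $\theta$ to $\Z$. Arguments take values in $\TT$, with $\arg0=0$. The entrywise product of matrices is $X\circ Y$. We often use
\begin{equation}\label{eq:arg}
\cn{\arg(z+z')-\arg z}\le\tfrac12\min(1,|z'|/|z|).
\end{equation}
Throughout, $J$ is an integer exceeding a large absolute constant, $L=J^4$ and $\tau=J^{-60}$.

\begin{definition}[Ruler -- Type 1]
Let $p$ be an odd prime and $\ell$ a power of two. Let $B$ consist of $0$ and the powers of two $1,2,4,\dots$ up to $\max(p,\ell)$. Draw $a,b\in\Z_p\setminus\{0\}$ and $x_0,y_0\in\Z_p$ uniformly and independently. The ruler consists of a \emph{rail} $x(i,\beta)=x_0+ia+\beta b$, $i\in[\ell]$, for each $\beta\in B$, and the \emph{probes} $y_v=y_0-vb$, $v\in[\ell]$. With $s_0=x_0-y_0$, it measures the lags
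\[
s(i,v,\beta)=x(i,\beta)-y_v=s_0+ia+(v+\beta)b .
\]
\end{definition}

\begin{definition}[Ruler -- Type 2]
Take a Type 1 ruler and extend every rail to $|i|\le4JL\ell$. Add $J+|B|$ \emph{templates} $\{y+ia:|i|\le4JL\ell\}$, each with its own independent uniform \emph{center} $y\in\Z_p$.
\end{definition}

The decoder below uses hashing and bitwise frequency location, as in \cite{HIKP,LLMM}. It also uses one bucket as a phase reference, which lets it ignore the phase offsets that self-calibration leaves behind.

\begin{lemma}[Decoding]\label{lem:dec}
Let $u(s)=\sum_{f\in\Z_p}c_fe(fs/p)$, where $c\ge0$, $\norm c_2=1$, and $c$ is within distance $\delta$ of a $K$-sparse vector. Let $\ell\ge\sqrt K/\delta^3$, and let $\delta^2|B|$ be below a small constant. Let $F$ be a random array that may depend arbitrarily on a Type 1 ruler. Call $F$ \emph{$\delta$-accurate} if there are $\xi,\zeta,\omega_\beta\in\TT$ with
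\[
\rms_{i,v,\beta}\big(F(i,v,\beta)-e(\xi i+\zeta v+\omega_\beta)\,u(s(i,v,\beta))\big)\le\delta .
\]
There is a polynomial-time algorithm such that, with probability $0.95$, either $F$ is not $\delta$-accurate or the output $\tilde c\ge0$ is within $O(\delta\sqrt{|B|})$ of a cyclic shift of $c$.
\end{lemma}

\begin{proof}
Draw $\theta\in\TT^2$ uniformly. For each bucket $h\in[\ell]^2$ compute
\[
Z_\beta(h)=\avg_{i,v}F(i,v,\beta)\,e(-(\theta+h/\ell)\cdot(i,v)).
\]
Draw $h_0$ with probability proportional to $|Z_0(h_0)|^2$. Label each $h$ with an $f\in\Z_p$ that minimizes
\begin{equation}\label{eq:label}
\max_{\beta}\cn{\arg Z_\beta(h)-\arg Z_0(h)-\arg Z_\beta(h_0)+\arg Z_0(h_0)-\beta bf/p}.
\end{equation}
Let $\tilde c_f$ be the Euclidean norm of $Z_0$ on the buckets labeled $f$.

For the analysis, set $\xi=\zeta=\omega_\beta=0$ if $F$ is not accurate. The point $\theta^*=(\xi,\zeta)-\theta$ is uniform and independent of the ruler. Put $\theta_f=\theta^*+(fa/p,fb/p)$ and $W_f(h)=\avg_{i,v}e((\theta_f-h/\ell)\cdot(i,v))$. An error-free $F$ would give
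\[
Z^*_\beta=e(\omega_\beta)\sum_fc_f\,e(f(s_0+\beta b)/p)\,W_f .
\]
Let $Q=\delta^{-2}$, and let $N_f$ be the set of $h$ with $h/\ell$ within $Q/\ell$ of $\theta_f$ in both coordinates. The unit vector $W_f$ is a product of two Dirichlet kernels, so its squared norm outside $N_f$ is $O(1/Q)$. For $f\ne f'$, the residues $(f-f')a$ and $(f-f')b$ are independent and uniform among nonzero residues. So $N_f$ meets $N_{f'}$ with probability at most $(8Q/\ell)^2$.

Call $f$ \emph{isolated} if it indexes one of the $K$ largest coefficients and $N_f$ is disjoint from $N_{f'}$ for the other such $f'$. Let $W_f^0$ be the restriction of $W_f$ to $N_f$ if $f$ is isolated, and $0$ otherwise. Define $Z^0_\beta$ like $Z^*_\beta$, using $W_f^0$. Then $V=\sum_fc_f^2\norm{W_f-W_f^0}_2^2$ has mean $O(\delta^2+1/Q+KQ^2/\ell^2)=O(\delta^2)$, and $\E_{s_0}\norm{Z^*_\beta-Z^0_\beta}_2^2=V$. By Markov's inequality and Parseval's identity, with probability $0.99$ either $F$ is not accurate or
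\[
V=O(\delta^2)\quad\text{and}\quad\Delta^2:=\sum_\beta\norm{Z_\beta-Z_\beta^0}_2^2=O(\delta^2|B|).
\]

Assume the latter. At most one frequency contributes to $Z^0_\beta(h)$, so its modulus does not depend on $\beta$. Call $h$ \emph{good} if $|Z_\beta(h)-Z^0_\beta(h)|<|Z^0_0(h)|/20$ for all $\beta$. On the other buckets, both $Z_0$ and $Z_0^0$ have norm $O(\Delta)$. So with probability $1-O(\Delta^2)$, $h_0$ is good and belongs to an isolated frequency $f_0$.

If $h$ is good and belongs to $f$, then by \eqref{eq:arg} the label $f-f_0$ scores at most $1/10$ in \eqref{eq:label}. Every other label scores at least $1/4-1/10$, because each nonzero residue $r$ has $\cn{\beta r/p}\ge1/4$ for some $\beta\in B$. Thus all good buckets are labeled correctly. Now remove the other buckets, replace $Z_0$ by $Z_0^0$, and restore the removed buckets with their correct labels. This moves $(\tilde c_{f-f_0})_f$ by $O(\Delta)$ and produces $(c_f\norm{W_f^0}_2)_f$, which is within $\sqrt V$ of $c$.
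\end{proof}

We turn to loops. A \emph{signed sum} is a combination with coefficients in $\{-1,0,1\}$. When one exists, dynamic programming finds it in time polynomial in the number and magnitude of the integers. The next lemma is the usual counting bound for dissociated sets \cite{TV}.

\begin{lemma}[Generators]\label{lem:gen}
If $j_0,\dots,j_J$ are i.i.d.\ integers in $[-M,M]$, then $j_0$ is a signed sum of $j_1,\dots,j_J$ except with probability $O(\log(JM)/J)$.
\end{lemma}

\begin{proof}
Let $I$ be the set of $r$ such that $j_r$ is not a signed sum of the others. Distinct subsets of $I$ have distinct sums, so $2^{|I|}\le(J+1)M+1$. By symmetry, $\Pr[0\in I]=\E|I|/(J+1)$.
\end{proof}

For $j\in\Z^J$, a \emph{relation} is a vector $v\in\Z^J$ with $v\cdot j=0$ and $\norm v_\infty\le L$. If the generators have lags $j$ and phases $\phi$, a relation describes a loop with closure phase $v\cdot\phi$.

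\begin{lemma}[Phases from Loops]\label{lem:loop}
Given $j\in\Z^J$ with $\norm j_\infty\le M$, a randomized algorithm selects $O(L^5)$ relations so that the following holds with probability $1-1/J$. For every $\phi\in\TT^J$, given $v\cdot\phi$ to within $L^{-6}$ for each selected $v$, it returns $\hat\phi$ with
\[
\sum_{r=1}^J\cn{\hat\phi_r-\phi_r-\xi j_r}=O(1/J)\quad\text{for some }\xi\in\TT .
\]
Its running time is $\mathrm{poly}(J,M)$.
\end{lemma}

\begin{proof}
We build a short list of candidates for $\phi$ and then test them.

\emph{The list.} Scan $r=1,\dots,J$. Call $r$ \emph{free} if there is no identity $nj_r=\sum v_ij_i$ over earlier free $i$ with $1\le n<L$ and $|v_i|<L$. For each other $r$, select one such identity. Separately, let $n_r$ be the least $n\in[1,L-1]$ with $nj_r=\sum_{i<r}v_ij_i$ for some $|v_i|<n_i$, and select this second identity. If there is none, put $n_r=L$. Dynamic programming finds all of these.

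The sums $\sum v_rj_r$ over free $r$ with $0\le v_r<L$ are distinct, as one sees from the last index at which two coefficient vectors differ. So are the sums over all $r$ with $0\le v_r<n_r$. If there are $J'$ free indices, then
\begin{equation}\label{eq:count}
L^{J'}\le JLM+1,\qquad\prod_rn_r\le JLM+1 .
\end{equation}

Try all values of the free coordinates on a grid of spacing $L^{-6}$, and consider the guess nearest to $\phi$. For a non-free $r$, the measured value of its first identity leaves fewer than $L$ \emph{options} for $\phi_r$. They are more than $1/L$ apart, and one is within $2L^{-4}$ of $\phi_r$. Choose among the options in order of increasing $r$. If $n_r=L$, branch over all of them. Otherwise substitute the earlier choices into the second identity, round each of its $n_r$ solutions to the nearest option, and branch over these.

If the earlier choices are right, one solution is within $3L^{-2}$ of $\phi_r$ and rounds to the right option. So errors do not accumulate, and some candidate is within $2L^{-4}$ of $\phi$ in every coordinate. By \eqref{eq:count} there are at most $(JLM+1)^7$ candidates.

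\emph{The test.} This step is in the spirit of linearity testing \cite{BLR}. Draw $v$ uniformly from $[L]^J$. Then draw $v'$ uniformly from $[L]^J$ subject to $v'\cdot j=v\cdot j$, again by dynamic programming. Select $L^5$ independent copies of the relation $v-v'$. For $\chi\in\TT^J$ put
\[
\Delta(\chi)=\E|e(\chi\cdot(v-v'))-1|^2 .
\]
Apply Hoeffding's inequality on a grid of spacing $L^{-4}$, and note that the integrand is $O(JL)$-Lipschitz in the maximum norm. With probability $1-1/J$, the empirical mean is within $1/(2L)$ of $\Delta(\chi)$ for all $\chi$. For each candidate $\phi'$, the measurements give this empirical mean at $\chi=\phi'-\phi$ to within $O(L^{-6})$. The right candidate scores $O(L^{-4})$. So the best-scoring candidate $\hat\phi$ satisfies $\Delta(\chi)\le1/L$, where $\chi=\hat\phi-\phi$.

\emph{Soundness.} Let $\mu$ be the law of $v\cdot j$. Put $\Gamma(n)=\E[e(\chi\cdot v)\mid v\cdot j=n]$, with $\Gamma=0$ off the support, and let $H=\sqrt\mu\,\Gamma$. Then
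\[
\E|e(\chi\cdot v)-\Gamma(v\cdot j)|^2=1-\norm H_2^2=\Delta(\chi)/2 .
\]
Adding $1$ to $v_r$ changes the law of $v$ by $1/L$ in total variation. Therefore
\[
\norm{\sqrt{\mu(\cdot+j_r)}-\sqrt\mu}_2^2\le2/L,\qquad\E|\Gamma(v\cdot j+j_r)-e(\chi_r)\Gamma(v\cdot j)|^2=O(1/L).
\]
Since $|\Gamma|\le1$, these give $\norm{H(\cdot+j_r)-e(\chi_r)H}_2^2=O(1/L)$. Summing over $r$ and applying Parseval's identity,
\[
\int_\TT|\hat H(\xi)|^2\sum_r|e(\xi j_r)-e(\chi_r)|^2\,d\xi=O(J/L).
\]
As $\norm H_2^2\ge1/2$, the inner sum is $O(J/L)$ for some $\xi$. By Cauchy--Schwarz, $\sum_r\cn{\chi_r-\xi j_r}=O(J/\sqrt L)=O(1/J)$.
\end{proof}

We use the last two lemmas together. Suppose that $j_0=\sum_r\sigma_rj_r$ is a signed sum, and that a further loop measures $\phi_0-\sum_r\sigma_r\phi_r$ to within $1/J$. Adding $\sum_r\sigma_r\hat\phi_r$ to this measurement gives
\begin{equation}\label{eq:extend}
\phi_0+\xi j_0\pm O(1/J),
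\end{equation}
with the same $\xi$ for every $j_0$.

\section{Analysis for Toeplitz Covariance}

We may assume that $k\le D$, that $\kappa\le d^2$, and that $\epsilon$ is below a small constant. The last assumption changes only $C$. In both algorithms we set
\[
\delta=\Lambda^{-2},\qquad J=\lceil\Lambda^8\rceil .
\]
The values of $D$ and $\ell$ will be polynomial in $d\Lambda$, so $|B|$ and $\log(JD\ell)$ will be at most $\Lambda$.

The algorithms see the data only through entries of the sample correlation matrix $A$. An entry with zero denominator is set to $0$. Let $\hat S$ be the empirical average of $zz^*$. Considering separately the case where $\hat S_{xx}$ or $\hat S_{yy}$ lies outside $[1/2,2]$, we get
\[
\Big|\hat S_{xy}\big/\sqrt{\hat S_{xx}\hat S_{yy}}-S_{xy}\Big|=O\big(|\hat S_{xy}-S_{xy}|+|\hat S_{xx}-1|+|\hat S_{yy}-1|\big).
\]
The right side has mean square $O(1/n)$. So for $n\ge(\eta\rho)^{-2}$, with probability $0.99$,
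\begin{equation}\label{eq:A}
A=G(T_D+E)G^*,\qquad G=\diag(e(\gamma_x)),\quad\gamma_x=\arg g_x,\quad\rms(E)=O(\eta\rho).
\end{equation}
We regard $A$ as defined on all of $[D]^2$ and fixed before the algorithm tosses any coins.

Next we pass to a cyclic group. Let $\lambda=D/d\ge16$, and take a prime $p\in[D/4,D/2]$. Let $w(s)=\max(0,1-|s|/(2d))$ and $W=(w(x-y))_{x,y\in[D]}$. Define $u$ on $\Z_p$ by $u(s)=w(s)t(s)$ for $|s|<p/2$. Write $u(s)=\sum_fc_fe(fs/p)$, and let $U$ be the $p\times p$ circulant matrix $(u(x-y))$.

\begin{lemma}[Circulant Embedding]\label{lem:emb}
For a $(k,\eta)$-instance with $\eta\le\delta':=\delta/(24\sqrt\lambda)$:
\begin{enumerate}
\item $c\ge0$, $\norm c_2^2=\Theta(\rho^2/\lambda)$, and $\avg|u|^4=O(\lambda\kappa(T))\norm c_2^4$.
\item $c$ is within $\delta\norm c_2$ of a $K$-sparse vector, where $K=O(k\lambda^{3/2}/\delta)$.
\item If $\tilde c$ is within $\epsilon\norm c_2/3$ of a cyclic shift of $c$, then the Toeplitz matrix with entries $\tilde t(s)=w(s)^{-1}\sum_f\tilde c_fe(fs/p)$, $|s|<d$, satisfies \eqref{eq:goal}.
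\end{enumerate}
\end{lemma}

\begin{proof}
The number $2dp\,c_f$ is a value of the quadratic form of the leading $2d\times2d$ block of $T_D$, so $c_f\ge0$. For $r\in\{2,4\}$, the matrix $(|t(x-y)|^r)$ is PSD by the Schur product theorem. By Cauchy--Schwarz, its sum over any contiguous $d\times d$ block is at most its sum over the leading one. Hence $\rms(T_D)\le\rho$, and
\[
\sum_s|u(s)|^r\le\frac1{2d}\sum_{x,y\in[2d]}|t(x-y)|^r\le\frac2d\sum_{x,y\in[d]}|t(x-y)|^r .
\]
Also $w(s)\ge1/2$ for $|s|<d$, so $d\rho^2/4\le\sum_s|u(s)|^2=p\norm c_2^2\le2d\rho^2$. This proves the first claim. The third follows from $\dist(\tilde T,T)^2\le4dp(\epsilon\norm c_2/3)^2\le\epsilon^2d^2\rho^2$.

For the second, form $W'$ from $W$ by rounding both indices down to multiples of $\lceil\delta'd\rceil$. Its entries are within $\delta'$ of those of $W$, and its rank is $O(\lambda/\delta')$. So $W'\circ Y$ has rank $O(k\lambda/\delta')$, and $\norm{W\circ T_D-W'\circ Y}_F\le2\delta'\rho D$. The matrix $U$ is the sum of the three $p\times p$ blocks of $W\circ T_D$ with offsets $(0,0)$, $(p,0)$ and $(0,p)$. It is therefore within $6\delta'\rho D\le\delta\norm U_F$ of a matrix of rank $O(k\lambda/\delta')$. Its eigenvalues are $pc_f$, so the Eckart--Young theorem completes the proof.
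\end{proof}

\subsection{Two Rounds}

Let $D=16d$. Let $A$ and $A'=G'(T_D+E')G'^*$ be the matrices \eqref{eq:A} of the two rounds. We do not need $G'=G$.

Let $R\subseteq[D]$ be the first-round array. Let $\pi$ be nonnegative weights on the pairs of $R$ with lag at most $D/4$ in absolute value, and write $\norm X_\pi^2=\sum\pi_{xy}|X_{xy}|^2$. The noise relevant to a pair is
\[
N_{xy}^2=|E_{xy}|^2+\frac1D\sum_{x'-y'=x-y}|E'_{x'y'}|^2 .
\]

To \emph{place a loop} for a list of such lags that sums to zero, order the list so that all partial sums lie in $[-D/4,D/4]$. It suffices always to take a step whose sign is opposite to that of the current sum. Then follow these steps from a uniform integer in $[D/4,3D/4)$, putting a sensor at each point visited. The \emph{closure phase} is the sum of $\arg A'_{x'x}$ over the steps $x\to x'$.

\begin{algorithm}[h]
\caption{Covariance estimation with uncalibrated sensors}\label{alg}
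\begin{algorithmic}[1]
\State \textbf{Round 1.} Form $R$ and $\pi$ from a Type 1 ruler, as in the proof of Theorem \ref{thm:two}. Read $A$ on $R$.
\State Draw $J$ \emph{generator} pairs and $J|R|$ \emph{pilot} pairs independently from $\nu_{xy}\propto\pi_{xy}|A_{xy}|^2$.
\State \textbf{Round 2.} Place a loop for each relation that Lemma \ref{lem:loop} selects among the generator lags. For each pilot whose lag is a signed sum of generator lags, place a loop for that identity.
\State From the closure phases, compute $\hat\phi$ and then the estimate \eqref{eq:extend} for each such pilot.
\State Correct the phase of every weighted entry of $A$ along a short cycle of pilots, obtaining $\hat T$.
\State Decode $\hat T$ by Lemma \ref{lem:dec}, and return the matrix $\tilde T$ of Lemma \ref{lem:emb}.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:two}
For any $R$ and $\pi$, lines 2--5 use $|R|J^{O(1)}$ sensors. With probability $0.98$ there is $\xi$ with
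\[
\norm{\hat T-M_\xi T_DM_\xi^*}_\pi\le O\big(\log(JD)/\sqrt J\big)\norm{T_D}_\pi+J^{O(1)}\norm N_\pi .
\]
\end{lemma}

\begin{proof}
There are $O(L^5)+J|R|$ loops, each of length at most $JL$, which gives the sensor count. The output will satisfy $|\hat T_{xy}|=|A_{xy}|$, so its error is always at most $2\norm A_\pi+\norm N_\pi$. We may therefore assume that $\norm N_\pi<\tau^2\norm A_\pi$.

\emph{Generators.} Write $\psi=\arg t$. Call a pair \emph{good} if $N_{xy}\le\tau|A_{xy}|$. A pair drawn from $\nu$ is good except with probability $\tau^2$. For a good pair with lag $s$ we have $|t(s)|\ge|A_{xy}|/2$, so \eqref{eq:arg} gives
\begin{equation}\label{eq:entry}
\arg A_{xy}=\gamma_x-\gamma_y+\psi(s)\pm\tau .
\end{equation}
A step of lag $\pm s$ in a placed loop is uniform over $D/2$ positions on its diagonal. So the error that $E'$ causes in its argument has mean absolute value $O(\tau)$. The gains cancel around a loop, and $\psi(-s)=-\psi(s)$.

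Take $\phi_r=\psi(j_r)$, where $j_r$ is the lag of generator $r$. If all generators are good, then all the relations are measured to within $L^{-6}$, except with probability $O(L^5\cdot JL\cdot\tau L^6)\le1/J$. Let $\mathcal G$ be the event that all generators are good and the conclusion of Lemma \ref{lem:loop} holds. Then $\Pr[\mathcal G]=1-O(1/J)$. On $\mathcal G$, fix the resulting $\xi$ and put $\gamma'_x=\gamma_x-\xi x$.

\emph{Pilots.} For a pilot $(x,y)$ with lag $s$, subtract the estimate \eqref{eq:extend} of $\psi(s)+\xi s$ from $\arg A_{xy}$. By \eqref{eq:entry}, this estimates $\gamma'_x-\gamma'_y$ to within $O(1/J)$. It can fail on $\mathcal G$ only if the pilot is not good, its lag is not a signed sum, or its loop errs by more than $1/J$. In that case call the pilot \emph{faulty}. By Lemma \ref{lem:gen}, a pilot is faulty with probability $O(\log(JD)/J)$.

\emph{All other pairs.} To process a target pair, insert it at a uniform position in the list of pilots. View the list as a multigraph on $R$, and apply the elementary short cycle decomposition \cite{Chu}. Whenever a vertex has degree at most $2$, discard it and its edges. Otherwise, breadth-first search finds a cycle of length $O(\log D)$, and we set its edges aside. In the end, at most $2|R|$ edges have been discarded and the rest lie on edge-disjoint cycles.

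The differences $\gamma'_x-\gamma'_y$ sum to zero around a cycle. If the target lies on a cycle whose other edges all have estimates, we thus obtain an estimate $\theta$ of its own difference. Otherwise set $\theta=0$. Output $\hat T_{xy}=A_{xy}e(-\theta)$. The exact value of $\theta$ would give the corresponding entry of $M_\xi(T_D+E)M_\xi^*$.

Now draw the target from $\nu$, and imagine that it too has been given a loop. Its position is uniform and independent of the list and of which members are faulty. Each faulty member spoils one cycle. So the probability that the target is discarded or lies on a spoiled cycle is at most $2/J+O(\log D)\cdot O(\log(JD)/J)$. In all other cases on $\mathcal G$, the error in $\theta$ is $O(\log D/J)$. By the definition of $\nu$,
\[
\E\big[\mathbf 1_{\mathcal G}\norm{\hat T-M_\xi(T_D+E)M_\xi^*}_\pi^2\big]=O(\log^2(JD)/J)\,\norm A_\pi^2 .
\]
Markov's inequality and $\norm A_\pi\le\norm{T_D}_\pi+\norm N_\pi$ finish the proof.
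\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Take $K$ from Lemma \ref{lem:emb}, and let $\ell$ be the least power of two above $\sqrt K/\delta^3$. View a Type 1 ruler as a subset of $[p]$, and let $R$ be its union with its translate by $p$. Then $|R|\le\sqrt k\Lambda^{O(1)}$.

For each triple $(i,v,\beta)$, let $x=x(i,\beta)$ and $y=y_v$, and let $s\in(-p/2,p/2)$ represent $x-y$ modulo $p$. Exactly one of the pairs $(x,y)$, $(x+p,y)$ and $(x,y+p)$ has lag $s$. Add $w(s)^2/(\ell^2|B|)$ to its weight. Since $(x,y)$ is uniform in $\Z_p^2$, each pair in $[D]^2$ has expected weight at most $p^{-2}$. So with probability $0.99$, $\norm N_\pi=O(\eta\rho)$ and $\norm{T_D}_\pi=O(\rho)$. For $\eta=\Lambda^{-C}$ with $C$ large, the bound of Lemma \ref{lem:two} is then $O(\Lambda^{-3}\rho)$.

The shift $\xi$ may depend on the ruler. To remove this dependence, draw a fresh uniform $\xi'\in\TT$, and let $F(i,v,\beta)$ be $w(s)e(\xi's)$ times the entry of $\hat T$ at the chosen pair. Set $\xi=0$ if Lemma \ref{lem:two} fails. Then $\xi''=\xi+\xi'$ is independent of the ruler, and we condition on it.

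Lemma \ref{lem:emb} applies equally to $M_{\xi''}T_DM_{\xi''}^*$. On the events above, $F/\norm c_2$ is $\delta$-accurate for the corresponding $u/\norm c_2$. The decoder commutes with scaling, so it need not know $\norm c_2$. Lemma \ref{lem:dec} gives relative error $O(\Lambda^{-3/2})\le\epsilon/3$, and Lemma \ref{lem:emb} gives \eqref{eq:goal}. The failure probabilities sum to less than $1/3$. Each round needs $\Lambda^{O(1)}/\rho^2$ samples, and every step takes polynomial time.
\end{proof}

\subsection{One Round}

In the next lemma, all positions and lags lie in $\Z_p$.

\begin{lemma}\label{lem:one}
Suppose that $\avg|u|^2=1$, $\avg|u|^4\le\tau\ell$ and $|B|\le J$. Let $A=G(U+E)G^*$ be a fixed $p\times p$ matrix, with $G$ diagonal unitary and $\rms(E)\le\tau$. From the entries of $A$ on a Type 2 ruler, one can compute in polynomial time an array $F$ that is $O(|B|\sqrt{\log(J\ell)/J})$-accurate with probability $0.98$.
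\end{lemma}

\begin{proof}
Write $\psi=\arg u$.

\emph{Rows.} Let $y$ be a probe or a template center. The \emph{row} $(y,\beta)$ consists of the pairs $(x(i,\beta),y)$, $i\in[\ell]$. To \emph{sample} it is to choose $i$ with probability proportional to $|A_{x(i,\beta),y}|^2$, or uniformly if the row vanishes. We analyze an \emph{ideal run}, which samples according to $|u(x(i,\beta)-y)|^2$ but still reads all arguments from $A$.

Let $X=\avg_i|u(x(i,\beta)-y)|^2$. Two terms whose indices differ modulo $p$ are evaluated at a uniform pair of distinct lags, so their covariance is nonpositive. Complete periods of length $p$ contribute a constant. Hence $\E X=1$ and $\mathrm{Var}\,X\le\tau$, which gives
\begin{equation}\label{eq:row}
\Pr[X<1/2]\le4\tau,\qquad\E[X\mathbf 1_{X>2}]\le2\tau .
\end{equation}
The real and ideal sampling laws differ in total variation by at most $2/\sqrt X$ times the root mean square of $E$ on the row. Every pair in the row is uniform in $\Z_p^2$. So the two samples can be coupled to agree except with probability $O(\tau)$.

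Let $\bar E(s)=\avg_x|E_{x+s,x}|$. The lag $s$ of an ideal sample satisfies
\begin{equation}\label{eq:lag}
\E\min\big(1,\bar E(s)/|u(s)|\big)\le4\tau+2\avg_{s'}|u(s')|\bar E(s')\le6\tau .
\end{equation}
In the ideal run, all choices of indices will depend only on $a$, $b$, the differences $x_0-y$, and fresh coins. Conditioned on these, $x_0$ is uniform. So every argument is read at a uniform position on its diagonal, and \eqref{eq:arg} and \eqref{eq:lag} control its error.

\emph{Moves.} A \emph{move} $(y,\beta,i,i')$ of type $\beta$ is the path $x(i,0)\to y\to x(i',\beta)$. Its \emph{displacement} is $i'-i$, and its \emph{phase} is $\psi(x(i',\beta)-y)-\psi(x(i,0)-y)$. Up to the errors in two entries, the reading
\[
\arg A_{x(i',\beta),y}-\arg A_{x(i,0),y}
\]
equals this phase plus $\gamma_{x(i',\beta)}-\gamma_{x(i,0)}$. A \emph{random move} samples $i$ and $i'$ independently from the rows $(y,0)$ and $(y,\beta)$. If $y$ is a template center, we can translate the move by multiples of $a$ without changing its displacement or phase. It can therefore be performed, forwards or backwards, at other places along the rails.

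For each $\beta$, use one template to draw a random \emph{base move} of type $\beta$, with displacement $j^\beta$ and phase $\phi^\beta$. To \emph{complete} a move of type $\beta$ is to follow it by this base move in reverse. The result leads from rail $0$ to rail $0$, with displacement and phase reduced by $j^\beta$ and $\phi^\beta$. Use each of the other $J$ templates to draw a random move of uniformly random type. Their completions are the generators.

\emph{Loops.} A relation among the generator displacements gives a closed walk from $x(0,0)$ with at most $4JL$ edges. Each generator changes the index by less than $2\ell$, so the walk stays inside the Type 2 ruler. Its edges use only the $O(J)$ sampled lags. By \eqref{eq:lag}, all relations selected by Lemma \ref{lem:loop} are measured to within $L^{-6}$, except with probability $O(L^5\cdot JL\cdot J\tau\cdot L^6)\le1/J$. When the lemma succeeds, it supplies $\hat\phi$ and $\xi$. Put
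\[
\Psi(i,v)=\psi(s_0+ia+vb)+\xi i,\qquad\omega_\beta=-\phi^\beta-\xi j^\beta .
\]

Now take a move through a probe $y_v$ and complete it. If its displacement is a signed sum of generator displacements, return to the starting point along generators. By \eqref{eq:extend}, this loop yields an estimate
\begin{equation}\label{eq:est}
P(v,\beta,i,i')=\Psi(i',v+\beta)-\Psi(i,v)+\omega_\beta\pm O(1/J).
\end{equation}
If there is no signed sum, set $P=0$.

Conditioned on $a$, $b$ and the base displacements, a completed random move through $y_v$ of uniform type has a displacement that is i.i.d.\ with those of the generators. Fixing the type multiplies probabilities by at most $|B|$. By Lemma \ref{lem:gen} and \eqref{eq:lag}, for any fixed $v$ and $\beta$, a random move satisfies \eqref{eq:est} except with probability $O(|B|\log(J\ell)/J)$.

\emph{Joining the rows.} For each $v\in[\ell]$, independently sample $i_v$ from the row $(y_v,0)$, and put $\alpha_v=\Psi(i_v,v)$. The rows $(y_v,\beta)$ and $(y_{v+\beta},0)$ have the same lags. So in the ideal run, $(y_v,2^r,i_v,i_{v+2^r})$ is a random move. Its estimate, which we call a \emph{link}, is
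\[
P(v\to v+2^r)=\alpha_{v+2^r}-\alpha_v+\omega_{2^r}\pm O(1/J).
\]
Let $\ell=2^h$. Set $\hat\omega_{h-1}=0$, and for $r=h-2,\dots,0$ choose either solution of
\[
2\hat\omega_r-\hat\omega_{r+1}=P(0\to2^r)+P(2^r\to2^{r+1})-P(0\to2^{r+1}).
\]
If these links are correct, then $\chi_r=\omega_{2^r}-\hat\omega_r$ satisfies $\cn{2\chi_r-\chi_{r+1}}\le\epsilon_1$ for some $\epsilon_1=O(1/J)$. Let $\zeta_{h-1}=\chi_{h-1}$, and let $\zeta_r$ be the solution of $2\zeta_r=\zeta_{r+1}$ nearest to $\chi_r$. Downward induction gives $\cn{\zeta_r-\chi_r}\le(\epsilon_1+\epsilon_1)/2$. Thus $\chi_r=2^r\zeta\pm O(1/J)$, where $\zeta=\zeta_0$.

For a triple $(i,v,\beta)$, go from $0$ to $v$ along the binary expansion of $v$. For each step of length $2^r$, take its link minus $\hat\omega_r$. Let $\theta$ be the sum of these terms and $P(v,\beta,i_v,i)$. If all estimates used are correct, the sum telescopes to
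\begin{equation}\label{eq:final}
\theta=\psi(s(i,v,\beta))+\xi i+\zeta v+(\omega_\beta-\alpha_0)\pm O(|B|/J).
\end{equation}
Output $F(i,v,\beta)=|A_{x(i,\beta),y_v}|\,e(\theta)$.

\emph{Accuracy.} Take $\xi$, $\zeta$ and $\omega_\beta-\alpha_0$ from the ideal run, choosing them arbitrarily if they are undefined. Fix $v$ and $\beta$, and let $i$ be an ideal sample of the row $(y_v,\beta)$. The value $\theta$ uses $O(|B|)$ estimates \eqref{eq:est}, all for random moves. It depends on $O(J)$ sampled indices, so the real and ideal runs give the same $\theta$ except with probability $O(J\tau)$. Hence \eqref{eq:final} holds in the real run except with probability $O(|B|^2\log(J\ell)/J)$.

Averaging over the row with weights $|u|^2$ is the same as taking $X$ times the expectation over $i$. By \eqref{eq:row} and $\rms(E)\le\tau$, the expected mean square error of $F$ on this row is $O(|B|^2\log(J\ell)/J)$. Average over the rows and apply Markov's inequality.
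\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Let $\lambda$ be a large constant multiple of $\tau^{-2}$, and let $D=\lambda d$ and $\eta=1/\lambda$. The leading $p\times p$ block of $W\circ A$ has the form $G(U+E'')G^*$. The error $E''$ has two parts. One comes from $W\circ E$, and has norm $O(\eta\sqrt\lambda)\norm U_F$ by \eqref{eq:A} and Lemma \ref{lem:emb}. The other consists of the entries of $U$ that wrap around. These are at most $2d$ of the $p$ entries of each nonzero cyclic diagonal, so they have norm $O(\lambda^{-1/2})\norm U_F$. Thus $\rms(E'')\le\tau\norm c_2$.

By Lemma \ref{lem:emb}, we can choose $\ell\le(\sqrt k+\kappa)\Lambda^{O(1)}$ with $\ell\ge\sqrt K/\delta^3$ and $\avg|u|^4\le\tau\ell\norm c_2^4$. The Type 2 ruler has $\ell J^{O(1)}$ points. After scaling by $\norm c_2$, which the algorithm need not know, Lemma \ref{lem:one} gives accuracy $O(\Lambda^{-5/2})\le\delta$. Lemmas \ref{lem:dec} and \ref{lem:emb} then give \eqref{eq:goal} as before.
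\end{proof}

\section{Lower Bounds}\label{sec:low}

We take $z$ to be a circularly symmetric Gaussian vector. For Hermitian $d\times d$ matrices $T,T'$ and a diagonal unitary $M$, the inner product $\langle MTM^*,T'\rangle$ is the quadratic form of $T\circ\overline{T'}$ at a vector of squared norm $d$. Hence
\begin{equation}\label{eq:spec}
\dist(T,T')^2\ge\norm T_F^2+\norm{T'}_F^2-2d\,\lambda_{\max}(T\circ\overline{T'}).
\end{equation}
Call two covariance matrices \emph{equivalent on $R$} if their principal submatrices on $R$ are conjugate by a diagonal unitary. When the gains are independent and uniform on the unit circle, equivalent matrices give the same law to all readings on $R$.

\begin{proof}[Proof of Theorem \ref{thm:low}(a)]
We construct two distant covariance matrices that only loops with many different lags can tell apart. Assume $\delta<1$, and put $h=\lceil2/\delta\rceil$, $c=1/(10h^2)$ and $H=q^{3c}$. Implied constants may depend on $h$.

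\emph{The two matrices.} Let $n_i=(1,i,\dots,i^{2h-1})\in\Z^{2h}$ for $1\le i\le I$. Any $2h$ of these vectors are linearly independent. For a large constant $I$, there are signs $\sigma_i$ with
\begin{equation}\label{eq:signs}
\Big|\sum_i\sigma_ie(\omega\cdot n_i)\Big|\le I/2\qquad\text{for all }\omega\in\R^{2h}.
\end{equation}
Indeed, a grid of $I^{O(h^2)}$ points determines the supremum to within $I/4$, and for random signs the value at a given point exceeds $I/4$ with probability $e^{-\Omega(I)}$.

Draw $\Theta\in\Z_q^{2h}$ uniformly and put $\theta_i=n_i\cdot\Theta$. Define $q$-periodic sequences
\[
t_+(s)=\frac1I\sum_{\theta_i-\theta_j\equiv s}1,\qquad t_-(s)=\frac1I\sum_{\theta_i-\theta_j\equiv s}\sigma_i\sigma_j .
\]
Both are autocorrelations, so their Toeplitz matrices are PSD and have rank at most $q$.

Call $\Theta$ \emph{generic} if $n\cdot\Theta\not\equiv0$ for all nonzero integer $n$ with $\norm n_\infty\le3H$. This fails with probability $O(H^{2h+1}/q)=o(1)$. For generic $\Theta$, the differences $\theta_i-\theta_j$ with $i\ne j$ are distinct and nonzero. So $t_\pm(0)=1$, $\norm{T_\pm}_F^2=(d^2/q)(2-1/I)$ and $\kappa(T_\pm)\le q$. The nonzero eigenvalues of the circulant matrix $T_+\circ T_-$ are among
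\[
\frac dq\Big(1-\frac1I+\frac1{I^2}\Big|\sum_i\sigma_ie(f\theta_i/q)\Big|^2\Big),\qquad f\in\Z_q .
\]
By \eqref{eq:spec} and \eqref{eq:signs}, $\dist(T_+,T_-)^2\ge3d^2/(2q)\ge\frac34\norm{T_\pm}_F^2$. No output can satisfy \eqref{eq:goal} for both with $\epsilon=0.4$.

\emph{Removing long loops.} Form the regular graph on $\Z_q$ whose edges have lags $\theta_i-\theta_j$, $i\ne j$. Partition it by ball growing \cite{Awe}: grow a ball in the remaining graph until the next layer has at most $q^{-2c}/2$ times as many vertices as the ball, remove the ball, and repeat. The clusters have radius $O(q^{2c}\log q)$, and at most a $q^{-2c}$ fraction of the edges is cut.

Let $S_\pm$ be the $D\times D$ matrix $(t_\pm(x-y))$ with entries between different clusters set to zero. It is PSD with unit diagonal, and it gives a $(q,q^{-c})$-instance.

Following a path from the center $x_*$ of a cluster, write each of its vertices as $x=x_*+n(x)\cdot\Theta$ with $\norm{n(x)}_\infty\le H$. By genericity, an edge $x-y\equiv\theta_i-\theta_j$ within a cluster satisfies
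\begin{equation}\label{eq:lift}
n(x)-n(y)=n_i-n_j .
\end{equation}

\emph{What a fixed array sees.} Fix an array of $m\le q^{1-\delta}$ sensors, chosen independently of $\Theta$, and let $R$ be its set of residues. Suppose that in some cluster the points $n(x)$, $x\in R$, have affine dimension at least $h$. Then there are $x_0,\dots,x_h\in R$ and linearly independent integer vectors $u_1,\dots,u_h$ with $\norm{u_l}_\infty\le2H$ and $u_l\cdot\Theta\equiv x_l-x_0$ for all $l$.

Fix these points and vectors, and choose a nonzero $h\times h$ minor of the $u_l$. It has absolute value $O(H^h)$. By the Smith normal form, this also bounds the size of the kernel of the corresponding map on $\Z_q^h$. So the $h$ congruences hold with probability $O(H^h/q^h)$. A union bound gives total probability
\[
O\big(m^{h+1}H^{2h^2+h}q^{-h}\big)=O(H^{3h^2}/q)=o(1).
\]

Outside this event, fix a cluster. By \eqref{eq:lift}, the vectors $n_i-n_j$ of its edges within $R$ span a space of dimension less than $h$. A basis chosen among them involves a set $I_0$ of at most $2h-2$ indices. Since any $2h$ of the $n_i$ are independent, every such edge has $i,j\in I_0$. For the same reason there is $\omega$ with $e(\omega\cdot n_i)=\sigma_i$ for all $i\in I_0$. The phases $e(\omega\cdot n(x))$ then multiply each such edge by $\sigma_i\sigma_j$.

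Doing this in every cluster shows that $S_+$ and $S_-$ are equivalent on $R$. With a random generic $\Theta$, a random sign and random gains, the algorithm succeeds with probability at most $1/2+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}(b)]
This is a parameter count, and it holds even with known gains. Choose $f_1,\dots,f_k\in\Z_d$ whose differences $f_i-f_j$, $i\ne j$, are distinct \cite{ET}. For $\alpha\in[1,2]^k$, let $T_\alpha$ have entries $\sum_j\alpha_je(f_js/d)$. Then $\kappa(T_\alpha)\le2$. The largest eigenvalue of $T_\alpha\circ\overline{T_{\alpha'}}$ is $d\langle\alpha,\alpha'\rangle$, since the others are at most $4d$. So \eqref{eq:spec} gives $\dist(T_\alpha,T_{\alpha'})\ge d\norm{\alpha-\alpha'}_2$.

Use the instance $T_\alpha/\sum_j\alpha_j$. Give the algorithm $\sum_j\alpha_j$ and the exact submatrix on its sensors. These are at most $m^2$ adaptively chosen real linear measurements of $\alpha$. Given the measurements and the output, all $\alpha$ for which \eqref{eq:goal} holds lie in one ball of radius $4\epsilon\sqrt k$.

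Suppose that $m^2\le k/2$. If $\alpha$ were standard Gaussian, with the strategy extended arbitrarily outside the cube, then its conditional law would be standard Gaussian in at least $k/2$ dimensions. The ball would have probability $O(\epsilon)^{k/2}$. The uniform law on $[1,2]^k$ has density $e^{O(k)}$ with respect to the Gaussian law. So its success probability is below $2/3$ for a small constant $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}(c)]
Take $q$-periodic sequences $t,t'$ supported on the residues $0,\pm1$, with $t(0)=t'(0)=1$, $t(\pm1)=\frac12$ and $t'(\pm1)=\frac12e(\pm\frac1{2q})$. Both give PSD matrices of rank at most $q$. By \eqref{eq:spec},
\[
\dist(T,T')^2\ge(d^2/q)(1-\cos(\pi/q))\ge\norm T_F^2/q^2 .
\]
Fewer than $q$ sensors miss some residue. The edges between the remaining residues form paths, so the two matrices are equivalent on the sensors. With random gains, every transcript therefore has the same likelihood under both, even if the sensors are chosen adaptively.
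\end{proof}

\paragraph{One Round without Model Error.}
Let $k$ be a prime dividing $d$. Draw $\theta_1,\theta_2\in\Z_k$ uniformly and put $\theta_3=\theta_1+\theta_2$. The seven residues $0,\pm\theta_i$ are distinct with probability $1-O(1/k)$. Let the $k$-periodic sequence $t_+$ equal $1$ at $0$, equal $1/6$ at each $\pm\theta_i$, and vanish elsewhere. Obtain $t_-$ by negating the values at $\pm\theta_3$. Both give $(k,0)$-instances. Since $\cos x+\cos y-\cos(x+y)\le3/2$, \eqref{eq:spec} gives $\dist(T_+,T_-)^2\ge\norm{T_\pm}_F^2/7$.

In a fixed array with $m=o(k^{2/3})$, an edge of lag $\theta_3$ shares a residue with an edge of lag $\theta_1$ or $\theta_2$ with probability $O(m^3/k^2)=o(1)$. Otherwise the edges of lag $\theta_3$ form isolated paths, and alternating signs along them makes the two matrices equivalent. So with $\epsilon=1/6$, one round needs $\Omega(k^{2/3})$ sensors. We leave open whether $k^{1-o(1)}$ are needed in this exact model.

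\end{document}
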